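# The Sample Complexity of Homogenizing Several Salient Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin et al. (2019) improve synthetic training data by discarding examples until one *salient variable* is nearly uniform. We determine how far this guarantee can be extended when $d$ variables, each with $k$ values, must all be within total variation distance $\xi$ of uniform. Suppose that a filter which knew the generator could make them exactly uniform using $C\ge2$ draws per example. For $d\ge3$ and $2^{-cdk/2}\le \xi\le c/\ln^4(dk)$, where $c$ is a small absolute constant, the optimal worst-case expected number of draws for selecting $n$ examples from an unknown generator is

$$C\left(n+k\min\{\xi^{-2},\ \sqrt d/\xi\}\right),$$

up to a factor polylogarithmic in $dk$. The lower bound holds even for algorithms that store all their draws, stop adaptively, and need only be uniform on average over runs. We also give nearly matching bounds for two variables, and a lower bound that is paid for every example when the selected examples must be pairwise independent.

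## 1 Introduction

Neural program synthesizers are usually trained on generated data, and they inherit the biases of the generator. Shin et al. (2019) describe these biases through salient variables, such as the length and nesting depth of a program. They correct them with a rejection filter that treats the generator as a black box.

Their theorem concerns one variable with $k$ values, the rarest of which has probability $p_m$. Put $C=1/(kp_m)$. Converted to total variation, it says that the filter is within $\xi$ of uniform, with probability $1-\delta$, after $O(Ck\log(k/\delta)/\xi^2)$ draws.

However, their domains have many salient variables: eight for Karel and five for Calculator. The Calculator experiments homogenize one at a time, and correcting one variable can skew another. One could homogenize the whole tuple, but it has $k^d$ values and some may never occur, since a short expression cannot be deeply nested. It is more natural to ask for a single dataset in which each variable is uniform separately.

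In this paper, we study the cost of this task. With one variable, accuracy need not affect the cost at all: choose a uniform value and wait for it to appear. With several variables, the right way to sample common examples can depend on whether certain extremely rare examples exist.

Our contributions are the following. All lower bounds are worst-case over generators and assume $C\ge2$ and $\xi\le c/\ln^4(dk)$.

- We give an algorithm that selects $n$ examples using $\tilde O(C(n+k\min\{\xi^{-2},\sqrt d/\xi\}))$ expected draws.
- We prove a matching lower bound for every $d\ge3$ and $\xi\ge2^{-cdk/2}$. The exponent 2 in $\xi^{-2}$ therefore cannot be improved when $d\ge\xi^{-2}$, and it drops to exactly 1 at finer accuracies in this range.
- We show that with two variables the cost stops growing at $\tilde\Theta(C(n+k^2))$. With three, a single example with exactly uniform marginals costs $C\,2^{\Theta(k)}$.
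- We show that $n$ pairwise independent examples cost $\Omega(Cn/\xi)$ when $d\ge3$ and $\xi\ge2^{-k/8}$.

Tildes hide powers of $\ln(dk)$ only.

## 2 Related Work

### 2.1 Filtering and Reweighting Data

Reweighting data to match prescribed marginals goes back to Deming & Stephan (1940). Canonne, Gouleakis & Rubinfeld (2018) introduce sampling correctors, which turn draws from an imperfect source into draws with a desired property. Their correctors may create new points, whereas a homogenizer must return examples that the generator produced.

The closest upper bounds concern random convex hulls. Building on Hayakawa, Lyons & Oberhauser (2023), Hayakawa (2026) shows that the mean of a bounded random vector in $\mathbb R^D$ is, with high probability, within Euclidean distance $O(D/N)$ of the convex hull of $N$ samples. Applied as stated, this gives $O(C(dk)^{3/2}/\xi)$ draws for one example. The rate $1/\xi$ in fixed dimension is thus due to that work. Our Reweighting Lemma has square-root dependence on $D$, up to a logarithm, and keeps the weights nearly equal. Its proof uses offset symmetrization (Liang, Rakhlin & Sridharan, 2015) and leverage scores.

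### 2.2 Lower Bounds for Sampling

Goel, Kapralov & Khanna (2010) bound, from both sides, the number of randomly sampled edges needed to retain a perfect matching in a regular bipartite graph. This is close to our two-variable problem. However, showing that a sample contains no balanced weighting would not suffice here, because errors may cancel across runs. De Loera & Onn (2006) show that three-way transportation problems can encode arbitrary linear programs, which is the phenomenon behind our halving construction.

We also borrow three techniques. Priors with matching moments are standard in distribution estimation (e.g., Wu & Yang, 2019). Supporting them on perfect squares follows the dual polynomial for OR of Špalek (2008). Our Compression Lemma is a form of domain compression (Acharya et al., 2020), proved through an embedding in the style of Kashin (1977).

## 3 Data Selection Methodology

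Let $\mathbb S$ be a finite space of examples with salient variables $\nu_1,\dots,\nu_d:\mathbb S\to[k]$, where $k\ge2$. For a distribution $r$ on $\mathbb S$, let $r_j$ be the law of $\nu_j$. The *imbalance* of $r$ is

$$\Delta(r)=\max_j d_{\rm TV}\big(r_j,\mathrm{Uniform}[k]\big).$$

A generator $q$ is *$C$-homogenizable* if some distribution $r\le Cq$ has $\Delta(r)=0$. Equivalently, a rejection filter designed for $q$ can make every variable uniform while accepting a fraction $1/C$ of the draws. For one variable, the least such $C$ is $1/(kp_m)$.

A *selector* takes independent draws from $q$, stops at a time $\tau$, and returns $n$ of them, using each draw at most once. It may be randomized and may know everything except $q$. Its *output law* is the law of a uniformly chosen returned example, averaged over the entire run.

We write $T(n,d,k,C,\xi)$ for the infimum of the numbers $T$ with the following property. For every $\mathbb S$ and $\nu_1,\dots,\nu_d$, there is a selector that, on every $C$-homogenizable $q$, has $\mathbb E\tau\le T$ and an output law of imbalance at most $\xi$. Throughout, $\Lambda=\ln(dk)$.

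Our selector draws examples until a linear program finds a nearly balanced weighting of them, and then samples according to that weighting. Appendix B gives the pseudocode and analysis.

**Theorem 1.** *For all $n,d,C\ge1$, $k\ge2$ and $0<\xi<1$,*

$$T(n,d,k,C,\xi)=O\left(Cn+C\min\left\{\frac{k+\ln d}{\xi^2},\ \frac{k\sqrt d\,\Lambda}{\xi}\right\}\right).$$

*Moreover, $T(1,d,k,C,0)\le C\,d^{dk/2}(dk)^{O(1)}$. The selector does not need to know $C$.*

## 4 Application to Three or More Variables

Our main result shows that Theorem 1 is nearly optimal.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $n\ge1$, $d\ge3$, $k\ge2$, $C\ge2$ and $0\le\xi\le c/\Lambda^4$,*

$$T(n,d,k,C,\xi)\ \ge\ cC\left(n+k\min\left\{\frac1{\xi^2\Lambda^8},\ \frac{\sqrt d}{\xi\Lambda^4},\ 2^{cdk}\right\}\right).$$

The two theorems match up to powers of $\Lambda$ when $\xi\ge2^{-cdk/2}$. At $\xi=0$ they give $T(1,d,k,C,0)=C\,2^{\Theta(k)}$ as $k\to\infty$, for each fixed $d\ge3$.

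The hard generator describes a network on the values of three variables. Uniformity forces a flow along one of two long roads, A or B. Each road passes through a series of halving steps and ends in many parallel chains of rare examples. On one side some chains are intact, and on the other side every chain has a missing link.

A nearly uniform output must favor the correct road by a constant margin, so even one returned example reveals information about which side is intact. We choose the missing links so that this information takes many draws to obtain. We then encode the three variables by many variables with fewer values, which gives the dependence on $d$. Appendix A contains the proof.

## 5 Application to Two Variables

The halving steps need a third variable. Without one, the cost saturates at $\xi\approx1/k$.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $C\ge2$ and $0\le\xi\le c/\ln^4k$,*

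$$T(n,2,k,C,\xi)=\tilde\Theta\big(C(n+k\min\{1/\xi,\ k\})\big).$$

## 6 Application to Independent Examples

In Theorem 1, the cost of accuracy is paid once for the whole dataset, and the returned examples may be dependent. With one variable, independence is asymptotically free. We can draw $n$ independent uniform values in advance and serve each with an unused example of that value. For fixed $k$ and $C$, this takes at most $(1+o(1))Cn$ expected draws. With three variables, independence is expensive.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for $d\ge3$, $C\ge2$ and $2^{-k/8}\le\xi\le c/\ln^4k$, on a suitable example space. Suppose that, on every $C$-homogenizable generator, a selector returns a list of $n$ pairwise independent examples and has an output law of imbalance at most $\xi$. Then its worst-case expected number of draws is at least $cCn/\xi$.*

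Running Theorem 1 separately for each example matches this bound up to a factor $O(k\sqrt d\,\Lambda)$.

## 7 Conclusion

We have determined, up to logarithms and in the stated ranges, the cost of homogenizing several salient variables by selection. The lower bounds apply to every filter of the kind proposed by Shin et al., including compositions of one-variable filters.

The results have limitations. The hard generators are constructed, and we make no claim about the Karel or Calculator generators or about the accuracy of trained networks. Our selector stores its draws, whereas the original filter decides immediately. The logarithmic factors remain open, as does the range $\xi>c/\Lambda^4$. For exact uniformity, our bounds differ by a factor of order $\log d$ in the exponent.

## A The Hard Generators

Both appendices use two standard inequalities for independent uniform signs $\epsilon_i$.

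- *Khintchine's inequality:* $\mathbb E|\sum\epsilon_ix_i|\ge\|x\|_2/\sqrt2$.
- *The contraction inequality* (Meir & Zhang, 2003): if $\phi$ is $\gamma$-Lipschitz and $F_i,G$ are bounded functions, then

$$\mathbb E\sup_u\Big[G(u)+\sum\epsilon_i\phi(F_i(u))\Big]\le\mathbb E\sup_u\Big[G(u)+\gamma\sum\epsilon_iF_i(u)\Big].$$

The quantity $T$ is nonincreasing in $\xi$. It is nondecreasing in $d$, since variables can be duplicated. Also $T(n,\cdot)\ge T(1,\cdot)$, since a selector can keep just one random member of its output. Finally,

$$T(n,d,k,C,\xi)\ge Cn/4\qquad\text{for }\xi\le1/4.\tag{1}$$

To see this, let every variable be the identity on $\mathbb S=[k]$. Let $q$ be uniform with probability $1/C$ and equal to $1$ otherwise. The selector must return at least $n(1-1/k-\xi)\ge n/4$ examples different from $1$ in expectation. By Wald's identity, it sees at most $\mathbb E\tau/C$ of them in expectation.

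### A.1 Full Construction

We use three variables with $K$ values and error $\eta$. An example is a triple in $[K]^3$, and the variables are its coordinates. Fix a sufficiently small constant $c_1$, and then a sufficiently large constant $K_0\ge512$. Assume

$$K\ge K_0,\qquad 2^{-K/8}\le\eta\le c_1/\ln^4K.$$

**Parameters.** If $12\eta K\ge1$, put $g=\lceil12\eta K\rceil$ and $h=0$. Otherwise put $g=1$ and $h=\lfloor\log_2\frac1{12\eta K}\rfloor$. In both cases

$$f:=g2^{-h}/K\in[12\eta,24\eta].$$

Let $m=\lceil2\ln K\rceil$, $\ell=\lfloor K/(8g)\rfloor$ and $w=\lfloor\ell/m^2\rfloor$. The choice of constants ensures that $K/g\ge\min\{K,1/(24\eta)\}\ge64m^4$. Therefore

$$\ell\ge\frac K{16g},\qquad w\ge8m^2,\qquad w\ge\frac K{32gm^2}.$$

The assumption $\eta\ge2^{-K/8}$ gives $h\le\ell$.

**Examples.** Call $(u,v,v)$ the *edge* $u\to v$, and call $(v,v,v)$ the *loop* at $v$. We build $g$ disjoint copies of a network on $[K]$. Each copy has a root $\rho$ and two sides, A and B, which share only the root. Each side consists of the following weighted examples.

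- A *road* $\rho\to p_1\to\dots\to p_\ell=a_0$. Each edge has weight $1/K$.
- For $i=1,\dots,h$, two *halving examples* $(a_{i-1},a_i,\rho)$ and $(a_{i-1},\rho,a_i)$. Each has weight $2^{-i}/K$.
- $w$ internally disjoint *chains*, each a path of $m^2$ edges from $a_h$ to $\rho$. Each edge has weight $\beta=2\sqrt m\,2^{-h}/(Kw)$.

These use at most $g(1+6\ell)\le7K/8$ values, so some value $o$ is unused. Every value other than a root also has a loop of weight $1/K$. The total weight of the loops, roads, halving examples and chains is at most

$$1+\tfrac14+4g/K+4m^{5/2}f\le2\le C.$$

**Generators.** Let $q_\varnothing$ give each example its weight divided by $C$, and add the remaining probability to the loop at $o$. For a set $F$ of *deleted* chain edges, $q_F$ draws from $q_\varnothing$ and replaces any member of $F$ by the loop at $o$. Under $q_\varnothing$, each chain has total probability

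$$\mu=\frac{m^2\beta}{C}=\frac{2m^{5/2}f}{Cgw}\le\frac{1536\,m^{9/2}\eta}{CK}.\tag{2}$$

A side is *open* if, in every copy, at least $w/(2\sqrt m)$ of its chains are intact. It is *blocked* if, in every copy, each of its chains has a deleted edge. Let $Y$ equal $1$ on the road edges of side A, $-1$ on those of side B, and $0$ on all other examples.

### A.2 Proof of Theorem 2

We use the Three Variable Lemma, with its constant $c_0$, and the Compression Lemma. Both are proved below. Put

$$b_*=\Big(\frac{c_0}{14\xi\Lambda^4}\Big)^2,\qquad b=\max\big\{1,\lfloor\min\{d/768,\,b_*\}\rfloor\big\},\qquad K=kb,\qquad\eta=14\sqrt b\,\xi,$$

where $b_*=\infty$ if $\xi=0$. For $c\le c_0/14$ we have $b_*\ge1$, so $b\le b_*$. Since $K\le dk$, it follows that $\eta\le c_0/\Lambda^4\le c_0/\ln^4K$.

We claim that $T(1,d,k,C,\xi)\ge T(1,3,K,C,\eta)$. For $b=1$ this is monotonicity. For $b>1$, compose each of three $K$-valued variables with each map in the Compression Lemma. This gives $768b\le d$ variables with $k$ values on the same example space. The maps preserve uniformity, so a $C$-homogenizable generator remains so. Apply the lemma to the difference between each original marginal and the uniform law. It shows that imbalance at most $\xi$ for the new variables implies imbalance at most $\eta$ for the original ones, which proves the claim.

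The Three Variable Lemma now gives

$$T(1,d,k,C,\xi)\ge\frac{c_0CK}{\ln^4K}\min\{1/\eta,\,2^{K/8}\}.$$

If $d/768\le b_*$, then $b\ge d/1536$. The right side is then $\Omega\big(Ck\min\{\sqrt d/(\xi\Lambda^4),\,2^{K/16}\}\big)$, with $K\ge dk/1536$.

Otherwise $b\ge b_*/2$. The ratio $\min\{1/\eta,2^{K/8}\}/\ln^4K$ is bounded below by a positive constant, so the right side is $\Omega(Ckb)=\Omega(Ck/(\xi^2\Lambda^8))$.

Combining either case with (1) proves the theorem. ∎

**Lemma (Three Variable).** *There is $c_0>0$ such that, for $K,C\ge2$ and $0\le\eta\le c_0/\ln^4K$,*

$$T(1,3,K,C,\eta)\ge\frac{c_0CK}{\ln^4K}\min\{1/\eta,\,2^{K/8}\}.$$

*The same bound holds for two variables with $K$ in place of $2^{K/8}$.*

*Proof.* For $K<K_0$, use (1) and take $c_0$ small. For $K\ge K_0$, monotonicity lets us assume $\eta\ge2^{-K/8}$, so the construction applies.

Define a prior $\Pi_A$ on $F$ by treating the chains independently. Chains on side A use the even law of the Hidden Deletion Lemma, and chains on side B use the odd law. Define $\Pi_B$ symmetrically.

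Under $\Pi_A$, side B is always blocked. By the Chernoff bound, side A fails to be open with probability at most $g\,e^{-w/(8\sqrt m)}\le1/K$.

Consider a valid selector with worst-case expected cost $T$. When A is open and B is blocked, the Road Forcing Lemma shows that its output satisfies $\mathbb EY\ge1/32$. Put $N=\lceil128T\rceil$. Let $Y'$ equal $Y$ of the output if $\tau\le N$, and $0$ otherwise. Markov's inequality and symmetry give

$$\mathbb E_{\Pi_A}Y'\ge\frac1{32}-\frac1{128}-\frac2K\ge\frac1{64},\qquad\mathbb E_{\Pi_B}Y'\le-\frac1{64}.\tag{3}$$

Hence the laws of the first $N$ draws under the two priors are at total variation distance at least $1/64$.

Now generate these draws by first taking $N$ draws from $q_\varnothing$, independently of $F$. Suppose that they hit each chain fewer than $m$ times. By the Hidden Deletion Lemma, the deletion pattern on the edges that were hit has the same law under both priors, and therefore so do the observations. There are at most $K$ chains, so the total variation distance is at most

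$$K\binom Nm\mu^m\le K(eN\mu/m)^m.$$

If $N\mu\le m/e^2$, this is at most $1/K$, a contradiction. By (2),

$$129T\ge N>\frac m{e^2\mu}=\Omega\Big(\frac{CK}{\eta\,m^{7/2}}\Big).$$

For two variables, monotonicity lets us assume $\eta\ge1/(12K)$. Then $h=0$, so the second and third coordinates agree on every example, and we can drop the third. ∎

**Lemma (Road Forcing).** *If a side is open, then $q_F$ is $C$-homogenizable. If side B is blocked, then every distribution $r$ on the support of $q_F$ with $\Delta(r)\le\eta$ has $\mathbb E_rY\ge1/32$. If side A is blocked, every such $r$ has $\mathbb E_rY\le-1/32$.*

*Proof.* On the open side, give the road edges and halving examples their full weights. In a copy with $w'$ intact chains on that side, give each edge of those chains mass $2^{-h}/(Kw')\le\beta$.

The three marginals now agree at every value. They equal $1/K$ on the road, $2^{-i}/K$ at $a_i$, and $2^{-h}/(Kw')$ inside an intact chain. At a root they equal $1/K$, because $\sum_{i=1}^h2^{-i}+2^{-h}=1$. Use the loops to raise all other marginal masses to $1/K$. The result is a balanced distribution bounded by $Cq_F$.

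Now suppose that B is blocked and $\Delta(r)\le\eta$. Fix $t\in[\ell]$. Let $x_A$ and $x_B$ be the masses under $r$ of the $t$-th road edges on the two sides, summed over copies. Let $R$ be the set of roots, and let $W$ contain $p_1,\dots,p_{t-1}$ from every road. Roots have no loops, so

$$x_A+x_B=r_1(W\cup R)-r_2(W)\ge g/K-2\eta.$$

Define $\psi:[K]\to[0,1]$ by the following values on side B of every copy, and let it be zero elsewhere, including at the roots:

- $\psi=2^{-h}$ at $p_t,\dots,p_\ell$;
- $\psi(a_i)=2^{i-h}$;
- $\psi=1$ at the inner vertices of each chain that precede its first deleted edge.

Put $\Phi(u,v,v')=\frac12(\psi(v)+\psi(v'))-\psi(u)$. This equals $2^{-h}$ on the $t$-th road edges of side B. It vanishes on loops and on all other surviving edges, since $\psi$ is constant along them. It vanishes on halving examples because $\psi(a_i)=2\psi(a_{i-1})$ and $\psi(\rho)=0$.

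The mean of $\psi$ under each $r_j$ is within $\eta$ of its uniform mean. Thus $2^{-h}x_B=\mathbb E_r\Phi\le2\eta$. Since $f\ge12\eta$,

$$x_A-x_B\ge\frac gK-2\eta-4\cdot2^h\eta\ge\frac g{2K}.$$

Summing over $t$ gives $\mathbb E_rY\ge\ell g/(2K)\ge1/32$. The case where A is blocked is symmetric. ∎

**Lemma (Hidden Deletion).** *There are two laws for a random subset of $[m^2]$, called even and odd, that agree on every collection of fewer than $m$ coordinates. The subset is empty with probability at least $1/\sqrt m$ under the even law, and is never empty under the odd law.*

*Proof.* Let $Z=\mathrm{Binomial}(2m,\frac12)-m$. Condition on $Z$ being even, or on $Z$ being odd; each event has probability $1/2$. Then choose a uniform subset of size $Z^2$. Under the even law it is empty with probability $2\binom{2m}m4^{-m}\ge1/\sqrt m$. Under the odd law it is nonempty.

Given $Z$, the probability of including $a$ specified elements and excluding $a'$ others is, in falling factorials,

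$$\frac{(Z^2)_a\,(m^2-Z^2)_{a'}}{(m^2)_{a+a'}}.$$

For $a+a'<m$, this is a polynomial in $Z$ of degree less than $2m$. Every such polynomial $P$ satisfies $\sum_i(-1)^i\binom{2m}iP(i-m)=0$, so its two conditional means agree. ∎

**Lemma (Compression).** *For $k\ge2$ and $b\ge1$, there are $256b$ maps $\pi:[kb]\to[k]$, each $b$-to-one, such that every $x\in\mathbb R^{kb}$ satisfies*

$$\max_\pi\|\pi x\|_1\ge\frac{\|x\|_1}{14\sqrt b},\qquad\text{where }(\pi x)_i=\sum_{\pi(u)=i}x_u.$$

*Proof.* Generate $\sigma\in\{\pm1\}^{2b}$ by choosing a uniform perfect matching of the coordinates and giving each pair opposite signs in random order. Let $y$ be a unit vector with sum zero, and let $Q$ be the sum of $(y_i-y_j)^2$ over the matched pairs. Then $Q\le2$ and $\mathbb EQ=1+1/(2b-1)$. Khintchine's inequality gives

$$\mathbb E|\langle\sigma,y\rangle|\ge\mathbb E\sqrt{Q/2}\ge\mathbb EQ/2\ge1/2.$$

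Take $J=128b$ independent copies $\sigma^j$. By symmetrization and contraction,

$$\mathbb E\sup_{\|y\|_2\le1}\Big[\mathbb E|\langle\sigma,y\rangle|-\frac1J\sum_j|\langle\sigma^j,y\rangle|\Big]\le\frac2J\,\mathbb E\Big\|\sum_j\epsilon_j\sigma^j\Big\|_2\le2\sqrt{\frac{2b}J}=\frac14.$$

We can therefore fix the $\sigma^j$ so that $\frac1J\sum_j|\langle\sigma^j,y\rangle|\ge\|y\|_2/4$ whenever $y$ has sum zero.

Let $z\in\mathbb R^{2b}$ have sum $s$ and centered part $y$. Merging the coordinates on which $\sigma^j$ has the same sign gives a vector in $\mathbb R^2$ with $\ell_1$ norm $\max\{|s|,|\langle\sigma^j,y\rangle|\}$. The average of these norms over $j$ is at least $\max\{|s|,\|y\|_2/4\}$. Since $\|z\|_1\le|s|+\sqrt{2b}\,\|y\|_2$, the average is at least $\|z\|_1/(7\sqrt b)$.

Split $[kb]$ into $k$ blocks of size $b$, and choose two matchings of the blocks that together cover all of them. For each matching and each $j$, define a map as follows. A matched pair of blocks is sent to its two block indices according to $\sigma^j$. An unmatched block is sent to its own index. By the previous paragraph, the average of $\|\pi x\|_1$ over these $256b$ maps is at least $\|x\|_1/(14\sqrt b)$. ∎

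### A.3 Proof of Theorem 4

Take $K=k$ and $\eta=\xi$, duplicating variables if $d>3$. For small $c$, the assumed range of $\xi$ forces $k\ge K_0$.

Replace the chains on each side of each copy by the single edge $a_h\to\rho$. For $\theta\in[0,1]$, give this edge weight $\theta2^{-h}/K$ on side A and $(1-\theta)2^{-h}/K$ on side B. The total weight is still at most 2. Define $q_\theta$ from the weights as before.

Each $q_\theta$ is $C$-homogenizable: mix the balanced distributions routed through A and through B in proportions $\theta$ and $1-\theta$. Side B is blocked at $\theta=1$, and side A at $\theta=0$. The bounds on $\mathbb E_rY$ in the Road Forcing Lemma did not use the number or length of the chains. So if $G$ is the sum of $Y$ over the returned examples, then

$$\mathbb E_1G-\mathbb E_0G\ge n/16.$$

Pairwise independence gives $\operatorname{Var}_\theta G\le n$.

We finish with the sequential information inequality (Wolfowitz, 1947), truncating to avoid regularity assumptions. Let $T<\infty$ bound the expected cost, and put $G_N=G\,\mathbf 1\{\tau\le N\}$. Then $\|G-G_N\|_{L^2}\le n\sqrt{T/N}$ uniformly in $\theta$.

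One draw has Fisher information $I(\theta)=f/(C\theta(1-\theta))$. The function $\mathbb E_\theta G_N$ is a polynomial in $\theta$. On $(0,1)$, its derivative is the covariance of $G_N$ with the score of the first $\min\{\tau,N\}$ draws. By Wald's identities, that score has mean zero and variance at most $T\,I(\theta)$. Apply Cauchy–Schwarz, integrate over $\theta$, and let $N\to\infty$:

$$\frac n{16}\le\sqrt{nT}\int_0^1\sqrt{I(\theta)}\,d\theta=\pi\sqrt{nTf/C}.$$

Since $f\le24\xi$, we obtain $T\ge Cn/(6144\pi^2\xi)$. ∎

## B Simultaneous Homogenization Algorithm

### B.1 Full Pseudocode

Let $x(s)\in\{0,1\}^{dk}$ concatenate the indicator vectors of $\nu_1(s),\dots,\nu_d(s)$, and let $v(s)=x(s)-\mathbf 1/k$. For a vector $y$ with blocks $y_1,\dots,y_d$, put $\|y\|=\max_j\frac12\|y_j\|_1$. This norm is the maximum of $d2^k$ linear functionals. We have $\|v(s)\|\le1$ and $\Delta(r)=\|\mathbb E_rv\|$.

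1. Draw $s_1,s_2,\dots$ until the following linear program on the draws so far is feasible:
$$0\le\lambda_i\le1/n,\qquad\sum_i\lambda_i=1,\qquad\Big\|\sum_i\lambda_iv(s_i)\Big\|\le\xi.$$
2. Partition $[0,n)$ into consecutive half-open intervals of lengths $n\lambda_i$.
3. Choose $U$ uniformly in $[0,1)$. Return the draws whose intervals contain one of $U,U+1,\dots,U+n-1$.

### B.2 Proof of Correctness

Each interval has length at most 1, so exactly $n$ distinct draws are returned. Draw $i$ is returned with probability $n\lambda_i$. Conditional on the draws, the output law is therefore $\sum_i\lambda_i\delta_{s_i}$, which has imbalance at most $\xi$. Since $\Delta$ is convex, the same holds unconditionally.

### B.3 Efficiency Analysis

Let $r\le Cq$ be balanced. For the analysis, regard each draw as coming from $r$ with probability $1/C$, and call these draws *good*. Suppose that $N$ good draws make the program feasible with probability at least $1/2$. Considering successive groups of $N$ good draws then gives $\mathbb E\tau\le2CN$.

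*Proof of Theorem 1.* Take $N\ge3n$ good draws, with vectors $v_i=v(s_i)$. Let $\omega\in[\frac12,\frac32]^N$ minimize $\|\sum\omega_iv_i\|$, and call the minimum $E_N$. The normalized weights $\omega_i/\sum_j\omega_j$ are at most $3/N\le1/n$ and have imbalance at most $2E_N/N$. By Markov's inequality, it suffices that $4\,\mathbb EE_N\le\xi N$. The Reweighting Lemma below, with $D=dk$ and $M=d2^k$, gives the first bound.

For the second bound, take $n=1$ and consider draws that admit no balanced weighting. Then $\mathbf 1$ is outside the cone generated by the $x(s_i)$. By Farkas' lemma, the cone $\{y:\langle y,x(s_i)\rangle\ge0\text{ for all }i\}$ contains a vector with $\langle y,\mathbf 1\rangle<0$.

Intersecting this cone with each orthant and applying Cramer's rule shows that it is generated by integer vectors whose entries are $0$, $\pm1$, or signed minors of the matrix with rows $x(s_i)$. Hadamard's inequality bounds these entries by $d^{dk/2}$. Some generator $y$ has $\langle y,\mathbf 1\rangle\le-1$. Every probability weighting $\lambda$ then satisfies

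$$\frac1k\le\Big\langle y,\sum\lambda_iv(s_i)\Big\rangle\le2d\cdot d^{dk/2}\,\Big\|\sum\lambda_iv(s_i)\Big\|.$$

Thus the program is feasible with $\xi=0$ as soon as it is feasible with $\xi=1/(4dk\,d^{dk/2})$. Apply the first bound at that accuracy. ∎

*Proof of Theorem 3.* The lower bound follows from (1) and the two-variable part of the Three Variable Lemma. Given Theorem 1, it remains to show that $T(n,2,k,C,0)=O(C(n+k^2))$.

View each draw $s$ as an edge of capacity $1/n$ joining $\nu_1(s)$ to $\nu_2(s)$ in a bipartite graph. By max-flow min-cut, the program with $\xi=0$ is feasible if every rectangle $I\times I'\subseteq[k]^2$ contains at least $n\alpha$ draws, where $\alpha=(|I|+|I'|-k)/k$.

Only rectangles with $\alpha\ge1/k$ matter. Since $r$ has uniform marginals, it gives such a rectangle probability at least $\alpha$. Take $N=2n+16k^2$ good draws. By the Chernoff bound, the probability that some rectangle receives fewer than $N\alpha/2$ of them is at most $4^ke^{-N/(8k)}\le1/2$. ∎

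**Lemma (Reweighting).** *Let $D\ge2$, and let $\|\cdot\|$ be a norm on $\mathbb R^D$ that is the maximum of $M$ linear functionals. If $v_1,\dots,v_N$ are i.i.d. with mean zero and $\|v_i\|\le1$, then*

$$\mathbb E\min_{\omega\in[1/2,3/2]^N}\Big\|\sum_i\omega_iv_i\Big\|=O\Big(\sqrt{\min\{N,\,D\ln D\}\,\ln M}\Big).$$

*Proof.* Taking $\omega_i=1$ gives the bound $\sqrt{2N\ln M}$, by Hoeffding's lemma and the usual bound on a maximum of subgaussian variables.

For the other bound, let $u$ range over the dual unit ball and write $F_i=\langle u,v_i\rangle$. By the minimax theorem, the minimum equals

$$\sup_u\sum_i\big(F_i-|F_i|/2\big).$$

Let $\phi(t)=t-|t|/4$, which is $\frac54$-Lipschitz, and define $F_i'$ from an independent copy of the sample. Since $\mathbb EF_i'=0$, the sum above is the expectation over that copy of

$$\sum_i\Big[\phi(F_i)-\phi(F_i')-\tfrac14\big(|F_i|+|F_i'|\big)\Big].$$

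Move this expectation outside the supremum. Then exchange each $v_i$ with its copy at random, split the supremum in two, and apply contraction. The expected minimum is at most

$$2\,\mathbb E\sup_u\sum_i\big(\epsilon_i\phi(F_i)-\tfrac14|F_i|\big)\le\frac52\,\mathbb E\sup_u\sum_i\big(\epsilon_iF_i-\tfrac15|F_i|\big).\tag{4}$$

Condition on the $v_i$. Order them as in the Projection Lemma, and put $\zeta=H\epsilon$, so that $\sum\epsilon_iF_i=\sum\zeta_iF_i$ for every $u$. Let $n_0=\lceil50D\ln D\rceil$. Since $|F_i|\le1$, the last supremum in (4) is at most

$$\Big\|\sum_{i\le n_0}\zeta_iv_i\Big\|+\sum_{i>n_0}\big(|\zeta_i|-\tfrac15\big)_+,$$

where all indices are at most $N$.

Because $\|H\|_{\rm op}\le1$, each of the $M$ functionals of $\sum_{i\le n_0}\zeta_iv_i$ is a sum of independent signs whose squared coefficients total at most $n_0$. The first term therefore has mean at most $\sqrt{2n_0\ln M}$.

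The bound on the rows of $H$ gives $\Pr[|\zeta_i|>t]\le2e^{-it^2/(2D)}$. Integrating over $t\ge1/5$ shows that the second term has mean at most

$$\sum_{i>n_0}\frac{10D}i\,e^{-i/(50D)}\le\frac{500D^2}{n_0}\,e^{-n_0/(50D)}\le\frac{10}{\ln D}.$$

Substituting both estimates into (4) proves the lemma. ∎

**Lemma (Projection).** *Any $v_1,\dots,v_N\in\mathbb R^D$ can be ordered so that there is an $N\times N$ matrix $H$ with the following properties: $\|H\|_{\rm op}\le1$; row $i$ of $H$ has squared Euclidean norm at most $D/i$; and $\sum_i(Hz)_iv_i=\sum_iz_iv_i$ for every $z\in\mathbb R^N$.*

*Proof.* We use induction on $N$, the case $N=0$ being empty. Let $V$ be the matrix with columns $v_i$, and let $P$ be the orthogonal projection onto its row space. Then $VP=V$. The squared norms of the rows of $P$ sum to $\operatorname{rank}P\le D$, so one of them is at most $D/N$. Put that index last.

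Apply the induction hypothesis to the other vectors to obtain their order and a matrix $H'$. In this order, set $H=(H'\oplus1)P$. Then $VH=VP=V$ and $\|H\|_{\rm op}\le1$. The last row of $H$ is the last row of $P$. Every other row is a row of $H'$, padded with a zero and multiplied by $P$, which cannot increase its norm. ∎
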